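\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\fn}{\hat f_n}
\newcommand{\qn}{\hat q_n}
\newcommand{\tn}{\hat\theta^n}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consistency thresholds and limit distribution of the pseudo-likelihood estimator for Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood of a Gaussian mixture is its likelihood with the weights determined by an $L_2$ projection of a density estimator $\fn$. Lember, Kangro and Kuljus proved that its maximizer is strongly consistent for univariate i.i.d.\ samples, when the number of components is known and $\fn$ is bounded and $L_2$-consistent. We prove strong consistency in every dimension and for dependent observations, which confirms their conjecture on ergodic latent processes. The estimator $\fn$ need not be consistent in norm, and the number $k_n$ of fitted components may grow with the sample size $n$. Two thresholds are found exactly. In dimension one, with a uniformly consistent $\fn$, the fitted density is consistent if and only if $k_n=o(n)$. With a known number of components and a Gaussian kernel estimator of bandwidth $h_n$, consistency holds for all mixtures if and only if $h_n\to0$ and $\ln(1/h_n)=o(n)$. We also obtain a rate of convergence and the limit distribution. For $k$ components, the limiting covariance exceeds the inverse Fisher information by a matrix of rank exactly $k-1$.
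\end{abstract}

\section{Introduction}
\subsection{Pseudo-likelihood estimator}
Let $g(\theta_i,\cdot)$ be the Gaussian density on $\R^d$ with parameter $\theta_i=(\mu_i,\Sigma_i)$, and let $\fn$ be a density estimator computed from $Y_1,\ldots,Y_n$. We call $\fn$ the {\it pilot}. Kangro, Kuljus and Lember \cite{KKL} proposed, for $d=1$, to attach to every $\theta=(\theta_1,\ldots,\theta_k)$ the weights
\begin{equation}\label{weights}
v^n(\theta)\in\arg\min_{w\in S_k}\Big\|\fn-\sum_{i=1}^kw_ig(\theta_i,\cdot)\Big\|,
\end{equation}
where $S_k$ is the set of probability vectors of length $k$ and $\|\cdot\|$ is the $L_2$ norm. The {\it pseudo-likelihood estimator} maximizes
$$\ell_n(\theta):=\frac1n\sum_{t=1}^n\ln q^n_\theta(Y_t),\qquad q^n_\theta:=\sum_{i=1}^kv_i^n(\theta)g(\theta_i,\cdot),$$
with no constraint or penalty on the means and covariances.

To our knowledge, the only asymptotic result for this estimator is Theorem 2.1 of Lember, Kangro and Kuljus \cite{LKK}. It gives almost sure convergence of the parameters, the weights and the fitted density. It assumes that $d=1$, the sample is i.i.d., $k$ is the true number of components, and almost surely $\|\fn-f\|\to0$ and $\|\fn\|_\infty<C$ eventually, where $f$ is the true density. We improve this result in three ways.

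First, Theorem \ref{thm} relaxes each of these assumptions. It covers every dimension, dependent data, a growing number of fitted components, and pilots that converge only weakly and whose maximum grows subexponentially. It also gives a rate. Second, Theorem \ref{sharp} shows that the resulting conditions on the bandwidth and, for $d=1$, on the number of components are necessary. Third, Theorem \ref{clt} gives the limit distribution. It shows that the estimator converges at the rate $n^{-1/2}$ when the pilot is undersmoothed, but that it is not efficient.

The results are stated in Section \ref{sec:main}. Sections \ref{sec:fit}--\ref{sec:unif} contain the proof of Theorem \ref{thm}. Theorems \ref{sharp} and \ref{clt} are proved in Sections \ref{sec:sharp} and \ref{sec:clt}.

\subsection{Relation to other approaches}
The usual remedies for the unbounded likelihood of a Gaussian mixture act on the variances. For a fixed number of univariate components, Tanaka and Takemura \cite{TT} proved consistency of the maximum likelihood estimator with scales bounded below by $\exp(-n^a)$, $0<a<1$. Penalized estimators, including overfitted ones, are treated in \cite{CTZ,CT}. Rates for a growing number of components are obtained in \cite{GW,GV} for sieves that restrict the parameters. These results do not apply to $\ell_n$, where all variances are free and the weights are random functions of $\theta$.

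We do borrow several ideas. Counting the observations close to a degenerate component is the method of \cite{TT,CTZ,CT}. Bounding likelihood ratios through upper brackets and Hellinger affinities is standard, see \cite{WS}. The local argument for Theorem \ref{clt} follows the classical treatment of constrained and plug-in likelihoods \cite{AS,GS}.

\subsection{Dependent observations}
Section 1.3 of \cite{LKK} conjectures that consistency persists when the component labels form a stationary ergodic process and the observations are independent given the labels. Hidden Markov models are the main example. For the ordinary mixture likelihood with Markov labels, a result of this kind is due to Lindgren \cite{Lin}. Theorem \ref{thm} proves the conjecture, and it requires of the labels only that their frequencies converge. For a bounded pilot and a bounded number of components, it also covers every stationary ergodic sequence with marginal density $f$.

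\section{Consistency and limit distribution}\label{sec:main}
\subsection{Setting}
Let $\Theta_k$ be the set of $k$-tuples of pairs $(\mu,\Sigma)$ with $\mu\in\R^d$ and $\Sigma$ positive definite. Repetitions are allowed. The density $q^n_\theta$ is the projection of $\fn$ onto the convex hull of the components. It is therefore unique, even when the weights are not, and repeating a component does not change it. In particular, $\sup_{\Theta_k}\ell_n$ is nondecreasing in $k$.

The true density is $f=\sum_{j=1}^{k_0}w_j^*g_j^*$, where the $g_j^*=g(\theta_j^*,\cdot)$ are distinct and all $w_j^*>0$. Let $P$ be the law with density $f$ and $P_n$ the empirical measure. We write $P\varphi=\int\varphi\,dP$ and $\ell^*:=P\ln f$. The Hellinger distance is $H(p,q):=\|\sqrt p-\sqrt q\|$; for densities, convergence in $H$ is equivalent to convergence in $L_1$. The symbol $|\cdot|$ denotes Euclidean norm, Lebesgue measure or cardinality. Constants $C$ may change from line to line.

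We consider two sampling schemes. Both include i.i.d.\ sampling.
\begin{itemize}
\item[(L)] There are random labels $X_t\in\{1,\ldots,k_0\}$ whose frequencies $\bar w^n_j:=\frac1n|\{t\le n:X_t=j\}|$ converge to $w_j^*$ a.s. Given $X=(X_t)_{t\ge1}$, the $Y_t$ are independent with densities $g^*_{X_t}$.
\item[(E)] The sequence $(Y_t)$ is stationary and ergodic with marginal density $f$.
\end{itemize}
In both cases $P_n\varphi\to P\varphi$ a.s.\ for every $P$-integrable $\varphi$. Under (L), this follows by conditioning on $X$ and treating each label separately. Under (L) we also put $\bar f_n:=\sum_j\bar w_j^ng_j^*$. Then $\bar f_n/f\to1$ uniformly, a.s.

The pilot is a random probability density in $L_2$, and we assume the following.
\begin{itemize}
\item[(P)] There are numbers $M_n\ge2$ such that, almost surely, $\|\fn\|_\infty\le M_n$ eventually and $\delta_n:=\max_{j\le k_0}|\ip{\fn-f}{g_j^*}|\to0$.
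\end{itemize}
Thus only $k_0$ linear functionals of the pilot have to converge. The {\it Gaussian kernel estimator} is $\fn=\frac1n\sum_t\phi_{h_n}(\cdot-Y_t)$, where $\phi_h$ is the $N(0,h^2{\rm Id})$ density and $h_n>0$ is nonrandom. It satisfies (P) with $M_n=\max(2,h_n^{-d})$ whenever $h_n\to0$, because $\ip{\fn}{g_j^*}=P_n(g_j^**\phi_{h_n})$ and $g_j^**\phi_{h_n}\to g_j^*$ uniformly.

Fix nonrandom sequences $k_n\ge k_0$ and $0\le\epsilon_n\to0$. The estimator is any $\tn\in\Theta_{k_n}$ with
\begin{equation}\label{est}
\ell_n(\tn)\ge\sup_{\theta\in\Theta_{k_n}}\ell_n(\theta)-\epsilon_n,
\end{equation}
and $\qn:=q^n_{\tn}$. We shall use the following form of the identifiability of Gaussian mixtures \cite{YS}.

\begin{lemma}\label{indep}
Let $Q_1,\ldots,Q_m$ be distinct real polynomials on $\R^d$ that vanish at $0$. If $p_1,\ldots,p_m$ are polynomials and $\sum_jp_je^{Q_j}\equiv0$, then all $p_j$ are zero.
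\end{lemma}
\begin{proof}
Delete the terms with $p_j=0$ and suppose that some remain. For almost every $u\in\R^d$, the polynomials $t\mapsto Q_j(tu)$ are distinct and the polynomials $t\mapsto p_j(tu)$ are nonzero. As $t\to\infty$, the differences $Q_i(tu)-Q_j(tu)$, $i\ne j$, tend to $\pm\infty$ at least linearly. So one term dominates the sum, a contradiction.
\end{proof}

\subsection{Consistency theorems}
\begin{theorem}\label{thm}
Assume (P) and one of the following:
\begin{itemize}
\item[(i)] (L) holds, $d=1$ and $k_n\ln M_n=o(n)$;
\item[(ii)] (L) holds, $d\ge1$ and $k_n\ln(nM_n)=o(n)$;
\item[(iii)] (E) holds, $d\ge1$, and $k_n$ and $M_n$ are bounded.
\end{itemize}
Then, almost surely, the supremum in (\ref{est}) is eventually finite, and every sequence satisfying (\ref{est}) has the following properties.
\begin{itemize}
\item[a)] $H(\qn,f)\to0$. If $d=1$ and $M_n$ is bounded, then also $\|\qn-f\|\to0$.
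\item[b)] If $k_n$ is bounded, then $\sum_iv_i^n(\tn)\delta_{\tn_i}$ converges weakly to $\sum_jw_j^*\delta_{\theta_j^*}$. If $k_n=k_0$, then after relabelling the components,
$$\tn\to\theta^*,\qquad v^n(\tn)\to w^*,\qquad\|\qn-f\|\to0.$$
\item[c)] In case (ii),
$$H^2(\qn,f)=O\Big(\frac{k_n\ln(nM_n)}n+\delta_n^2+|\bar w^n-w^*|^2+\epsilon_n\Big).$$
\end{itemize}
\end{theorem}
Since $\delta_n\le C\|\fn-f\|$, each of the three cases contains Theorem 2.1 of \cite{LKK}.

\begin{theorem}\label{sharp}
Let the observations be i.i.d.
\begin{itemize}
\item[a)] Let $d=1$, $k_0\le k_n<n$ and $\|\fn-f\|_\infty\to0$ a.s. If $k_n/n\to0$, then $\|\qn-f\|_1\to0$ a.s. Otherwise $\limsup_n\|\qn-f\|_1>0$ a.s.
\item[b)] Let $d\ge1$, $k_n=k_0\ge2$, and let $\fn$ be the Gaussian kernel estimator. Then $(\tn,v^n(\tn))$ is strongly consistent, up to labels, for every $k_0$-component mixture $f$ if and only if
\begin{equation}\label{band}
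h_n\to0\quad\text{and}\quad\ln(1/h_n)=o(n).
\end{equation}
\end{itemize}
\end{theorem}
The failure in a) occurs for every $f$, even with the ideal pilot $\fn=f$. We do not determine whether the factor $\ln n$ in (ii) is needed for $d\ge2$, nor the exact threshold when both $k_n$ and $M_n$ are unbounded.

\subsection{Limit distribution}
Let $k_n=k_0=k\ge2$. Collect the free coordinates of $\theta$ and the weights $w_1,\ldots,w_{k-1}$ in a vector $\beta$, and let $q_\beta$ be the corresponding mixture. Write $\beta^*$ for the true value and $\hat\beta_n$ for the relabelled estimator. Let $\xi:=\nabla_\beta\ln q_\beta|_{\beta=\beta^*}$ be the score and $\mathcal I:=P(\xi\xi^\top)$ the Fisher information. Define
\begin{gather*}
D:=(g_j^*-g_k^*)_{j<k},\qquad\Delta_n:=\int(\fn-f)D,\qquad A:=P(D\xi^\top),\\
\Gamma:=\mathcal I^{-1}A^\top(A\mathcal I^{-1}A^\top)^{-1},\qquad\zeta:=D-PD-A\mathcal I^{-1}\xi,\qquad b^*:=\tfrac12\Gamma P(\nabla^2D),
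\end{gather*}
where $\nabla^2$ is the Laplacian in $y$. The inverses exist, as shown in Section \ref{sec:clt}.

\begin{theorem}\label{clt}
Let $k_n=k_0=k\ge2$ and $\epsilon_n=o(1/n)$.
\begin{itemize}
\item[a)] Under the assumptions of Theorem \ref{thm}, suppose that the law with density $\fn$ converges weakly to $P$ a.s. Then, with $\kappa_n:=n^{-1/2}+|P_n\xi|+|\Delta_n|$,
$$\hat\beta_n-\beta^*=\mathcal I^{-1}P_n\xi+\Gamma(\Delta_n-A\mathcal I^{-1}P_n\xi)+o(\kappa_n)\quad\text{a.s.}$$
\item[b)] Let the observations be i.i.d.\ and let $\fn$ be the Gaussian kernel estimator satisfying (\ref{band}). If $\sqrt n\,h_n^2\to c\in[0,\infty)$, then
$$\sqrt n(\hat\beta_n-\beta^*)\Rightarrow N\big(cb^*,\ \mathcal I^{-1}+\Gamma P(\zeta\zeta^\top)\Gamma^\top\big).$$
If $\sqrt n\,h_n^2\to\infty$, then $h_n^{-2}(\hat\beta_n-\beta^*)\to b^*$ in probability.
\item[c)] For every $f$, the matrix $\Gamma P(\zeta\zeta^\top)\Gamma^\top$ has rank $k-1$.
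\end{itemize}
\end{theorem}
When $b^*\ne0$, the customary univariate bandwidth of order $n^{-1/5}$ thus gives only the rate $n^{-2/5}$, and a centred limit requires $nh_n^4\to0$. For $d\ge4$ this is incompatible with the condition $nh_n^d\to\infty$ for $L_2$-consistency of the pilot, so the weak assumption (P) is needed there.

\subsection{About the proofs}
The proof in \cite{LKK} compactifies the parameter space and identifies the limits of the projection at the boundary. This requires a fixed $k$. We use only the first-order conditions of (\ref{weights}).

\paragraph{The multiplier.} The height of every weighted component is controlled by $M_n$ and by the Lagrange multiplier $\lambda$ of the constraint $\sum_iw_i=1$. A large $\lambda$ forces the fitted density to concentrate on a small set, and then $\ell_n$ is small. This confines $\qn$ to a class of mixtures with bounded heights, which we cover by finitely many upper brackets.

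\paragraph{Dimension one.} To reach $k_n=o(n)$, two factors $\ln k_n$ have to be removed. One is removed by a maximum principle for Gaussian mixtures whose constant does not depend on $k$ (Lemma \ref{maxp}). The other is removed by counting mixtures as unordered selections from a dictionary of size $O(k_nM_n)$ (Lemma \ref{cover}). The maximum principle is also the main tool for proving that $k_n=o(n)$ is necessary.

\section{Bounds for the fitted density}\label{sec:fit}
Let $p\le M$ be a probability density and $g_1,\ldots,g_k$ Gaussian densities. Let $q=\sum_iv_ig_i$ be the projection of $p$ onto their convex hull. Its {\it multiplier} is
$$\lambda:=\ip{q-p}{q},$$
and $v_i\|g_i\|_\infty$ is the {\it height} of component $i$. The height bound below is a multivariate variant of a bound from \cite{KKL}, quoted as Lemma 3.1 in \cite{LKK}.

\begin{lemma}\label{kkt}
For every $i$,
\begin{equation}\label{foc}
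\ip{q-p}{g_i}\ge\lambda,\quad\text{with equality if }v_i>0.
\end{equation}
Consequently, for every $i$,
\begin{equation}\label{height}
\lambda\le\ip q{g_i}\le\|g_i\|_\infty,\qquad v_i\|g_i\|_\infty\le2^{d/2}(M+\lambda).
\end{equation}
\end{lemma}
\begin{proof}
The derivative of $t\mapsto\|p-(1-t)q-tg_i\|^2$ at $0$ is $2(\ip{q-p}{g_i}-\lambda)$, and it is nonnegative. The average of these derivatives with weights $v_i$ is zero. This proves (\ref{foc}). The first part of (\ref{height}) follows since $p\ge0$ and $\int q=1$. If $v_i>0$, then $v_i\|g_i\|^2\le\ip q{g_i}\le M+\lambda$, and $\|g_i\|^2=2^{-d/2}\|g_i\|_\infty$. In particular $M+\lambda>0$, which covers the case $v_i=0$.
\end{proof}

In the rest of this section $d=1$, and $\sigma_i$ is the standard deviation of $g_i$. The next lemma is analogous to Ugaheri's maximum principle in potential theory \cite{Uga}.

\begin{lemma}\label{maxp}
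Let $r=\sum_ic_ig_i$ be any finite combination of univariate Gaussian densities with $c_i>0$. Then $\|r\|_\infty\le10\max_i\ip r{g_i}$. In particular, the projection satisfies
\begin{equation}\label{sup}
\|q\|_\infty\le10(M+\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Fix $y$ and let $J=\{j:\mu_j\ge y\}$. If $J\ne\emptyset$, choose $i\in J$ that minimizes $\mu_i+\sigma_i$. For $j\in J$ we have $g_j\ge e^{-1/2}g_j(y)$ on $[y,\mu_j+\sigma_j]$. This interval contains $[\mu_i,\mu_i+\sigma_i]$, on which $g_i$ has mass greater than $0.34$. Hence
$$\ip r{g_i}\ge0.34\,e^{-1/2}\sum_{j\in J}c_jg_j(y)\ge\frac15\sum_{j\in J}c_jg_j(y).$$
The components with $\mu_j<y$ are treated symmetrically, and the two bounds add up to the claim. For (\ref{sup}), drop the components of weight zero and use (\ref{foc}).
\end{proof}

\begin{lemma}\label{conc}
If $\lambda\ge1$, there is a union $V$ of at most $k$ intervals such that
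$$|V|\le7\lambda^{-1/2},\qquad\int_{V^c}q\le e^{-\lambda/2},\qquad q\le e^{-\lambda/4}\ \text{ on }V^c.$$
\end{lemma}
\begin{proof}
Put $R=\sqrt\lambda$ and $U=\bigcup_i[\mu_i-R\sigma_i,\mu_i+R\sigma_i]$. The Gaussian tail bound gives $\int_{U^c}q\le e^{-\lambda/2}$. If $|y-\mu_i|\le R\sigma_i$, then
$$g_i(x)\le\frac1{\sqrt{2\pi}\sigma_i}\exp\Big(-\frac{(|x-y|-R\sigma_i)_+^2}{2\sigma_i^2}\Big).$$
The right side is a nonincreasing function of $|x-y|$ with integral $1+2R/\sqrt{2\pi}<2R$. By (\ref{height}), $\lambda\le\ip q{g_i}<2R\,\mathcal Mq(y)$, where $\mathcal M$ is the centred Hardy--Littlewood maximal operator. The maximal inequality $|\{\mathcal Mq>t\}|\le3/t$ now gives $|U|\le6\lambda^{-1/2}$.

Let $V=U\cup\{q>e^{-\lambda/4}\}$. By Markov's inequality, $|V|\le6\lambda^{-1/2}+e^{-\lambda/4}\le7\lambda^{-1/2}$. Since $R\ge1$, the function $q$ is convex on each of the at most $k+1$ intervals that form $U^c$. So $V^c$ is a union of at most $k+1$ intervals, two of which are half-lines, and $V$ is a union of at most $k$ intervals.
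\end{proof}

\section{Proof that $\qn$ belongs to $\mathcal Q(k_n,B_n)$}
Let $\mathcal Q(k,B)$ be the class of Gaussian mixture densities with at most $k$ components, all of height at most $B$. In this section the assumptions of Theorem \ref{thm} are in force. We first evaluate the criterion at the true components.

\begin{lemma}\label{truth}
Almost surely $\ell_n(\theta^*)\to\ell^*$. Under (L), with $\rho_n:=\delta_n+|\bar w^n-w^*|$, almost surely
$$\ell_n(\theta^*)-P_n\ln\bar f_n\ge-C\Big(\rho_n^2+\frac{\ln n}n\Big)\quad\text{eventually}.$$
\end{lemma}
\begin{proof}
Write $v=v^n(\theta^*)$ and $q=q^n_{\theta^*}$. Since $f$ lies in the convex hull of the $g_j^*$,
$$\|q-f\|^2\le\ip{\fn-f}{q-f}\le\delta_n\sum_j|v_j-w_j^*|.$$
By Lemma \ref{indep}, the Gram matrix of the $g_j^*$ is positive definite, so $|v-w^*|\le C\delta_n$. Thus $q/f\to1$ uniformly, which gives the first claim.

Under (L), $q/\bar f_n=1+\sum_j(v_j-\bar w_j^n)(g_j^*/\bar f_n-1)$. Eventually $g_j^*/\bar f_n\le2/w_j^*$, and given $X$ the mean of $P_n(g_j^*/\bar f_n)$ is $1$. By Hoeffding's inequality and the Borel--Cantelli lemma, $|P_n(g_j^*/\bar f_n)-1|\le C\sqrt{\ln n/n}$ eventually. Now use $|v-\bar w^n|\le C\rho_n$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
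\end{proof}

Put $\Lambda_n:=C_0M_n$ in cases (i) and (iii), where $C_0\ge1$ is a sufficiently large constant, and $\Lambda_n:=n^{2d(d+3)}M_n$ in case (ii). Let $B_n:=2^{1+d/2}\Lambda_n$.

\begin{proposition}\label{loc}
Almost surely, for all large $n$, every $\theta\in\Theta_{k_n}$ whose multiplier exceeds $\Lambda_n$ satisfies $\ell_n(\theta)\le\ell^*-1$. Consequently, eventually $\sup_{\Theta_{k_n}}\ell_n<\infty$, the multiplier of $\tn$ is at most $\Lambda_n$, and $\qn\in\mathcal Q(k_n,B_n)$.
\end{proposition}
\begin{proof}
The second statement follows from the first, from (\ref{height}) and from Lemma \ref{truth}. For the first, let $q=q^n_\theta$ have multiplier $\lambda>\Lambda_n$.

{\bf Case (i).} Divide $\R$ into $24k_n$ intervals (cells) of equal $P$-probability. Eventually $\bar f_n\le2f$. Then, given $X$, a union of at most $3k_n$ cells has expected $P_n$-measure at most $1/4$. By Hoeffding's inequality, the conditional probability that some such union has $P_n$-measure above $1/2$ is at most $2^{24k_n}e^{-n/8}$. This is summable because $k_n=o(n)$, so almost surely it happens only finitely often.

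For large $C_0$, the set $V$ of Lemma \ref{conc} has $P(V)\le1/24$. It contains at most $k_n$ cells and meets at most $2k_n$ others. Hence $P_n(V)\le1/2$, and (\ref{sup}) gives $\ell_n(\theta)\le\frac12\ln(20\lambda)-\lambda/8$. This is below $\ell^*-1$ when $C_0$ is large.

{\bf Cases (ii) and (iii).} By (\ref{height}), $\|g_i\|_\infty\ge\lambda$, so the least eigenvalue of $\Sigma_i$ is at most $\lambda^{-2/d}$. Let $u_i$ be a corresponding unit eigenvector. Outside the slab $\{y:|u_i^\top(y-\mu_i)|\le\lambda^{-1/(2d)}\}$ we have $g_i\le\|g_i\|_\infty\exp(-\lambda^{1/d}/2)$. We show below that eventually any $k_n$ such slabs contain at most half of the observations. As we may assume $k_n\le\lambda$, the height bound then gives
$$\ell_n(\theta)\le\ln(2^{1+d/2}\lambda^2)-\tfrac14\lambda^{1/d}\le\ell^*-1,$$
for large $n$ in case (ii) and for large $C_0$ in case (iii).

In case (ii), the half-width of the slabs is at most $\tau=n^{-d-3}$. Suppose that $y_0,\ldots,y_d$ lie within $\tau$ of a hyperplane. Their projections onto it are affinely dependent. So there are $c_j$ with $\sum_jc_j=0$, $\max_j|c_j|=1$ and $|\sum_jc_jy_j|\le(d+1)\tau$. Thus one of the points is within $(d+1)\tau$ of the affine hull of the other $d$. For given indices, conditioning on $X$ and on these $d$ observations shows that this has probability at most $C\tau$. There are at most $n^{d+1}$ choices of indices. By the Borel--Cantelli lemma, eventually every slab contains at most $d$ observations, and $dk_n\le n/2$.

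In case (iii), let $k=\max_nk_n$. For large $C_0$, every slab has $P$-probability at most $1/(4k)$. Weak convergence to an absolutely continuous law is uniform over measurable convex sets \cite{Rao}. Hence eventually all the slabs have $P_n$-measure at most $1/(2k)$.
\end{proof}

\section{Approximation of mixtures from above}
Let $\nu(dy)=e^{-|y|}dy$. A finite family $\mathcal U$ of measurable functions is an {\it upper $\eta$-cover} of a class if for every $q$ in the class there is $u\in\mathcal U$ with $q\le u$ and $\nu(u-q)\le\eta$.

\begin{lemma}\label{cover}
Let $B\ge2$ and $0<\eta\le1/2$.
\begin{itemize}
\item[a)] $\mathcal Q(k,B)$ has an upper $\eta$-cover with $\ln|\mathcal U|\le C_d\,k\ln(kB/\eta)$.
\item[b)] For $d=1$, it has one with $\ln|\mathcal U|\le C_\eta\,k\ln B$.
\end{itemize}
The constants depend only on their subscripts.
\end{lemma}
\begin{proof}
Let $\psi(x)=e^{-x^2/2}$. In this proof $C$ depends only on $d$.

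a) Fix $\tau\in(0,1/2]$. We claim that the functions $y\mapsto\psi(a^\top y-b)$, $a\in\R^d$, $b\in\R$, have an upper $C\tau$-cover by at most $\tau^{-C}$ functions with values in $[0,1]$.

If $|a|>1/\tau$, divide $(a,b)$ by $\tau|a|$. This increases the function, and the new function has $\nu$-integral at most $C\tau$. So we may assume $|a|\le1/\tau$. If then $|b|>2/\tau^2$, the function is below $\max(\tau,1_{\{|y|>1/\tau\}})$, whose $\nu$-integral is at most $C\tau$. The remaining pairs $(a,b)$ have a $\tau$-net with at most $\tau^{-C}$ points $(\tilde a,\tilde b)$, and we use the functions $\min\{1,\psi(\tilde a^\top y-\tilde b)+\tau(1+|y|)\}$. This proves the claim.

For a Gaussian density $g$, the function $g/\|g\|_\infty$ is a product of $d$ functions of this form. Multiply their upper bounds, and round each height up to a multiple of $\tau$. This gives an upper $CkB\tau$-cover of $\mathcal Q(k,B)$ with at most $((B/\tau+2)\tau^{-Cd})^k$ members. Take $\tau=\eta/(CkB)$.

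b) Fix $\eps\in(0,1/2]$, and put $\tau=\eps/(kB)$ and $e_{\mu,\sigma}(y)=\psi((y-\mu)/\sigma)$. We first construct a dictionary $\mathcal D$ with $|\mathcal D|\le C_\eps/\tau$ such that for every $(\mu,\sigma)$ some $\chi\in\mathcal D$ satisfies
\begin{equation}\label{dict}
e_{\mu,\sigma}\le\chi,\qquad\nu(\chi-e_{\mu,\sigma})\le C(\eps\sigma+\tau).
\end{equation}
The functions with $\sigma>1$ are $1$-Lipschitz with values in $[0,1]$. They have a finite upper $\eps$-cover: use the Arzel\`a--Ascoli theorem on a large interval and the bound $1$ outside it. Include this cover in $\mathcal D$.

For $\sigma\le1$, use the scales $1,(1+\eps)^{-1},(1+\eps)^{-2},\ldots$, stopping at the first one that is at most $\tau$. For each scale $s$, divide $\R$ into $\lceil2/(\eps s)\rceil$ intervals $I$ with $\nu(I)\le\eps s$, and include $\chi_{I,s}:=\sup_{m\in I}e_{m,s}$ in $\mathcal D$. Summing a geometric series gives $|\mathcal D|\le C_\eps/\tau$. Given $(\mu,\sigma)$, let $s$ be the least scale with $s\ge\sigma$, and let $I\ni\mu$. Then $\nu(e_{\mu,s}-e_{\mu,\sigma})\le\sqrt{2\pi}(s-\sigma)\le\sqrt{2\pi}(\eps\sigma+\tau)$. Since $s\le1$,
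$$\nu(\chi_{I,s}-e_{\mu,s})\le\int_I\nu(|\partial_me_{m,s}|)\,dm=\int_I\int_\R|x|\psi(x)e^{-|m+sx|}dx\,dm\le C\nu(I)\le C\eps s.$$
This proves (\ref{dict}).

Now let $q=\sum_ia_ie_{\mu_i,\sigma_i}\in\mathcal Q(k,B)$, so that $a_i\le B$ and $\sum_ia_i\sigma_i=(2\pi)^{-1/2}$. Choose $\chi_i$ by (\ref{dict}). Then $\nu(\sum_ia_i\chi_i-q)\le C(\eps+kB\tau)\le C\eps$. Put
$$m_i:=\Big\lceil\frac{ka_i\nu(\chi_i)}\eps\Big\rceil,\qquad u:=\frac\eps k\sum_im_i\frac{\chi_i}{\nu(\chi_i)}.$$
We have $q\le u$, $\nu(u-q)\le C\eps$ and $\sum_im_i\le K:=\lceil Ck/\eps\rceil$. The function $u$ is determined by a multiset of at most $K$ elements of $\mathcal D$, as in Maurey's empirical method. The number of such multisets is
$$\binom{|\mathcal D|+K}K\le\big(e(1+|\mathcal D|/K)\big)^K\le(C_\eps B)^K.$$
Take $\eps=\eta/C$.
\end{proof}

\section{A uniform bound for the criterion function}\label{sec:unif}
Let $q$ be a density with $q\le u$ and $\nu(u-q)\le\eta$, and let $p$ be any mixture of $g_1^*,\ldots,g_{k_0}^*$. By the Cauchy--Schwarz inequality,
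\begin{equation}\label{aff}
\int\sqrt{up}\le\int\sqrt{qp}+\Big(\eta\int p(y)e^{|y|}dy\Big)^{1/2}\le1-\tfrac12H^2(q,p)+C\sqrt\eta.
\end{equation}

\begin{proposition}\label{unif}
Assume (L), and let $\mathcal U_n$ be nonrandom upper $\eta_n$-covers of $\mathcal Q(k_n,B_n)$. Almost surely, for all large $n$ and all $q\in\mathcal Q(k_n,B_n)$,
$$P_n\ln\frac q{\bar f_n}\le-H^2(q,\bar f_n)+C\sqrt{\eta_n}+\frac2n\ln(n^2|\mathcal U_n|).$$
\end{proposition}
\begin{proof}
Since $\bar f_n=\frac1n\sum_tg^*_{X_t}$, the inequality between geometric and arithmetic means gives, for $u\in\mathcal U_n$,
$$E\Big[\prod_{t=1}^n\sqrt{u(Y_t)/\bar f_n(Y_t)}\ \Big|\ X\Big]=\prod_{t=1}^n\int\sqrt{u/\bar f_n}\;g^*_{X_t}\le\Big(\int\sqrt{u\bar f_n}\Big)^n.$$
By Markov's inequality, outside an event of probability at most $n^{-2}$, all $u\in\mathcal U_n$ satisfy
$$P_n\ln\frac u{\bar f_n}\le2\ln\int\sqrt{u\bar f_n}+\frac2n\ln(n^2|\mathcal U_n|).$$
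The claim follows from the Borel--Cantelli lemma, (\ref{aff}) and $\ln x\le x-1$.
\end{proof}

\paragraph{The proof of Theorem \ref{thm}.}
By Proposition \ref{loc}, eventually the supremum is finite and $\qn\in\mathcal Q(k_n,B_n)$. Moreover, $P_n\ln\qn\ge\ell_n(\theta^*)-\epsilon_n$.

a) and c) Under (L), $H^2(\bar f_n,f)\le\int(\bar f_n-f)^2/f\le C|\bar w^n-w^*|^2$. So Lemma \ref{truth} and Proposition \ref{unif} give, eventually,
$$H^2(\qn,f)\le C\Big(\rho_n^2+\epsilon_n+\sqrt{\eta_n}+\frac{\ln n+\ln|\mathcal U_n|}n\Big).$$
In case (ii), take $\eta_n=n^{-2}$ and the covers of Lemma \ref{cover} a). Then $\ln|\mathcal U_n|\le Ck_n\ln(nM_n)$, which proves c) and $H(\qn,f)\to0$.

In case (i), take a fixed $\eta$ and the covers of Lemma \ref{cover} b). Then $\ln|\mathcal U_n|=o(n)$, so $\limsup_nH^2(\qn,f)\le C\sqrt\eta$ a.s. Let $\eta\to0$ along a sequence.

In case (iii), one finite upper $\eta$-cover serves for all $n$. For each of its members $u$, Jensen's inequality and the ergodic theorem give
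$$P_n\ln(u/f)\le2\ln P_n\sqrt{u/f}\to2\ln\int\sqrt{uf}.$$
By (\ref{aff}), $P_n\ln(\qn/f)\le-H^2(\qn,f)+C\sqrt\eta+o(1)$. The left side is at least $-o(1)$ by Lemma \ref{truth}, and again we let $\eta\to0$.

If $d=1$ and $M_n$ is bounded, then (i) or (iii) holds, so we can take $\Lambda_n$ bounded. By (\ref{sup}), the $\qn$ are eventually uniformly bounded, and $L_1$ convergence implies $L_2$ convergence.

b) Every subsequence has a further subsequence along which $k_n$ is constant, the weights converge, and each component behaves in one of four ways:
\begin{itemize}
\item its parameter converges to some $\theta_i=(\mu_i,\Sigma_i)$ with $\Sigma_i$ positive definite;
\item the least eigenvalue of its covariance tends to $0$;
\item the least eigenvalue is bounded away from $0$ and the largest tends to infinity;
\item the eigenvalues are bounded away from $0$ and infinity, and the mean diverges.
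\end{itemize}
In the last two cases, the density of the component tends to $0$ locally uniformly. In the second case, its mass outside a slab of vanishing width tends to $0$, so it tends to $0$ in measure on bounded sets. By a), $f=\sum_iv_ig(\theta_i,\cdot)$, where the sum is over the components of the first kind and the $v_i$ are the limiting weights. These weights therefore sum to one, and $\sum_iv_i\delta_{\theta_i}=\sum_jw_j^*\delta_{\theta_j^*}$ by Lemma \ref{indep}. This proves the weak convergence.

If $k_n=k_0$, all components must be of the first kind, and the limit is a permutation of $(\theta^*,w^*)$. Convergence of the parameters and weights implies $\|\qn-f\|\to0$.\ \rule{0.5em}{0.5em}

\section{Necessity of the conditions}\label{sec:sharp}
In this section the observations are i.i.d. In the next two propositions, $d=1$ and $\|\fn-f\|_\infty\to0$ a.s., so that also $\|\fn-f\|\to0$. The first shows that $cn$ extra components can raise the criterion above $\ell^*$. The second shows that no consistent sequence of fitted densities does so.

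\begin{proposition}\label{gain}
For every $c\in(0,1)$ there is $\gamma>0$ such that, with $m_n=\lfloor cn\rfloor$,
$$\liminf_n\ \sup_{\Theta_{k_0+m_n}}\ell_n\ge\ell^*+\gamma\quad\text{a.s.}$$
\end{proposition}
\begin{proof}
We shift one true component by $z$, which costs $O(z^2)$. The residual then gives weight to narrow components placed at observations, and these gain an amount of order $z$.

Let $\theta^z$ be $\theta^*$ with $\mu_1^*$ replaced by $\mu_1^*+z$. Let $q_z$ be the projection of $f$ onto the convex hull of these components, $\lambda_z$ its multiplier, and $r_z:=f-q_z+\lambda_z$. The weights of the projection onto the affine hull are smooth near $z=0$, where they equal $w^*$. So for small $z$ they are positive and are the weights of $q_z$. Thus, uniformly on $\R$,
$$q_z=f+z\dot q+O(z^2),\qquad r_z=z(P\dot q-\dot q)+O(z^2),$$
where $\dot q=w_1^*\partial_\mu g_1^*+\sum_j\dot w_jg_j^*$ for some numbers $\dot w_j$. The function $\dot q$ is nonzero by Lemma \ref{indep} and vanishes at infinity. Hence it is not constant, and $P(P\dot q-\dot q)_+>0$. The smooth function $z\mapsto P\ln q_z$ is maximal at $0$, so $P\ln q_z=\ell^*+O(z^2)$. With $K:=\max_j\|g_j^*\|_\infty$, we can therefore fix a small $z>0$ such that
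$$\gamma:=P\ln q_z+cP\ln\big(1+(r_z)_+/K\big)-\ell^*>0.$$

Add to $\theta^z$ the components $\varphi_t=\phi_{s_n}(\cdot-Y_t)$, $t\le m_n$. Here $s_n\le n^{-2}$ is so small that $\ip{\varphi_t}{\varphi_{t'}}\le1/n$ for $t\ne t'$, which is possible since the observations are distinct. Write the fitted density as $q_n=a_n+b_n$, where $a_n$ comes from $\theta^z$ and $b_n=\sum_tv_t\varphi_t$. Its multiplier satisfies $\lambda_n\le K$ by (\ref{height}), so $q_n\le C$ by (\ref{sup}). Hence $\int b_n\le Cns_n\to0$ and $\|b_n\|\to0$.

Since $\|q_n-\fn\|\le\|q_z-\fn\|$, every limit point of the weights of $a_n$ solves the projection problem that defines $q_z$. So these weights converge to those of $q_z$. It follows that $a_n/q_z\to1$ uniformly and $\lambda_n\to\lambda_z$. By (\ref{foc}), uniformly in $t\le m_n$,
$$b_n(Y_t)+\frac1n\ge v_t\|\varphi_t\|^2+\frac1n\ge\ip{b_n}{\varphi_t}\ge\lambda_n+\ip{\fn-a_n}{\varphi_t}=r_z(Y_t)+o(1).$$
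As $b_n\ge0$ and $a_n\le K$, the strong law of large numbers gives
$$P_n\ln q_n\ge P_n\ln a_n+\frac1n\sum_{t\le m_n}\ln\big(1+b_n(Y_t)/K\big)\ge\ell^*+\gamma-o(1),$$
as required.
\end{proof}

\begin{proposition}\label{nogain}
Almost surely the following holds. If $\theta^n\in\Theta_n$ and $q_n:=q^n_{\theta^n}$ converges to $f$ in $L_1$ along a subsequence, then $\limsup\ell_n(\theta^n)\le\ell^*$ along that subsequence.
\end{proposition}
\begin{proof}
For $\eps=1/J$, where $J\ge2$ is an integer, let $T$ be the set of $t\le n$ such that none of the other $n-1$ observations lies within $\eps/n$ of $Y_t$. The mean of $n-|T|$ is at most $2\eps n\|f\|_\infty$, and moving one observation changes $|T|$ by at most $6$. By the bounded differences inequality and the Borel--Cantelli lemma, almost surely, for every $J$,
\begin{equation}\label{iso}
n-|T|\le C\eps n\quad\text{eventually}.
\end{equation}
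We work on this event and along the subsequence. Constants do not depend on $\eps$ or $n$.

The multipliers $\lambda_n$ are bounded above. Otherwise Lemma \ref{conc} would give sets of vanishing length that carry almost all the mass of $q_n$, contrary to $\|q_n-f\|_1\to0$. So $q_n\le C$ by (\ref{sup}), all heights are at most $C$, and
$$|\lambda_n|\le C\|q_n-f\|_1+\|\fn-f\|_\infty\to0.$$

{\bf Separating the scales.} Discard the components of weight zero. One of the $J$ intervals $(\eps^{j+1}/n,\eps^j/n]$, $1\le j\le J$, contains at most $\eps n$ of the standard deviations. Denote it by $(\eps s,s]$, so that $\eps^J\le ns\le\eps$. Write $q_n=q^{\rm w}+q^{\rm m}+q^{\rm s}$, collecting the components with $\sigma_i>s$, with $\eps s<\sigma_i\le s$ and with $\sigma_i\le\eps s$, respectively. A component has mass at most $C\sigma_i$, so $\int(q^{\rm m}+q^{\rm s})\le C\eps ns$. Since $ns\ge\eps^J$, the function $F:=|q^{\rm w}-f|$ satisfies $\int F\le C\eps ns$ for large $n$.

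{\bf Wide components.} We have $0\le q^{\rm w}\le C$ and $(q^{\rm w})''\ge-q^{\rm w}/s^2\ge-C/s^2$. Taylor's formula with increments $\pm s$ gives $|(q^{\rm w})'|\le C/s$, so $F$ is $C/s$-Lipschitz. The intervals of length $\sqrt\eps s$ centred at the $Y_t$, $t\in T$, are disjoint. Averaging $F$ over them, we get
\begin{equation}\label{wide}
\sum_{t\in T}F(Y_t)\le\frac1{\sqrt\eps s}\int F+C\sqrt\eps\,n\le C\sqrt\eps\,n.
\end{equation}

{\bf Middle components.} The points $Y_t$, $t\in T$, are $s$-separated. Hence, for every $\mu$,
\begin{equation}\label{sep}
\sum_{t\in T}\exp\big(-(Y_t-\mu)^2/(4s^2)\big)\le C.
\end{equation}
There are at most $\eps n$ middle components, so $\sum_{t\in T}q^{\rm m}(Y_t)\le C\eps n$.

{\bf Narrow components.} For $t\in T$, let $r_t$ be the part of $q^{\rm s}$ formed by the components with $|\mu_i-Y_t|\le\sqrt\eps s$. Any other component of $q^{\rm s}$ contributes at most $Ce^{-1/(4\eps)}\exp(-(Y_t-\mu_i)^2/(4s^2))$ at $Y_t$. By (\ref{sep}), $\sum_{t\in T}(q^{\rm s}-r_t)(Y_t)\le C\eps n$. For a component $g_i$ of $r_t$, the equality in (\ref{foc}) and the Lipschitz bound give, uniformly in $i$ and $t$,
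$$\ip{r_t}{g_i}\le\ip{q_n-q^{\rm w}}{g_i}=\lambda_n+\ip{\fn-q^{\rm w}}{g_i}\le o(1)+F(Y_t)+C\sqrt\eps.$$
By Lemma \ref{maxp}, $r_t(Y_t)$ is at most ten times the right side. So (\ref{wide}) yields $\sum_{t\in T}r_t(Y_t)\le C\sqrt\eps\,n$ for large $n$.

These bounds, together with (\ref{iso}) and $q_n\le C$, give $\limsup P_n|q_n-f|\le C\sqrt\eps$. Hence $P_n|q_n-f|\to0$. For $\eta>0$ we have $\ln q_n\le\ln(f+\eta)+|q_n-f|/\eta$, so $\limsup P_n\ln q_n\le P\ln(f+\eta)$. Let $\eta\to0$ along a sequence.
\end{proof}

\paragraph{The proof of Theorem \ref{sharp}.}
In both parts, sufficiency follows from Theorem \ref{thm}.

a) The supremum in (\ref{est}) is finite when $k_n<n$ and the pilot is bounded. Indeed, let $2a$ be the least distance between observations. Some observation is at distance at least $a$ from all the means. For large $\lambda$, (\ref{height}) gives $\sigma_i\le1/\lambda$ and $n\ell_n(\theta)\le n\ln(Ck_n\lambda)-a^2\lambda^2/2$. For bounded $\lambda$ we use (\ref{sup}).

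If $k_n/n\not\to0$, then $k_n\ge k_0+\lfloor cn\rfloor$ along a subsequence, for some $c\in(0,1)$. Along it, $\liminf\ell_n(\tn)>\ell^*$ by Proposition \ref{gain}. By Proposition \ref{nogain}, $\qn$ does not converge to $f$ in $L_1$.

b) The supremum is eventually finite for every bandwidth sequence, because the argument for case (ii) of Proposition \ref{loc} uses no bound on the growth of $M_n$.

Suppose that $h_n\to h\in(0,\infty]$ along a subsequence. If the estimator is consistent, its weights are eventually positive, so (\ref{foc}) gives $\ip{\qn-\fn}{g(\tn_1,\cdot)-g(\tn_2,\cdot)}=0$. In the limit,
$$\ip{f-f*\phi_h}{g_1^*-g_2^*}=0,$$
where $f*\phi_\infty:=0$. Take identity covariances and $w_1^*\ne w_2^*$, and let the distances between the means tend to infinity. The left side tends to
$$(w_1^*-w_2^*)\big[(4\pi)^{-d/2}-(2\pi(2+h^2))^{-d/2}\big]\ne0.$$
So consistency fails for some $f$.

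It remains to treat the case where $h_n\le e^{-cn}$ along a subsequence, for some $c>0$. Choose $f$ with components so close to the standard normal density $\phi_1$ that $P\ln\phi_1>\ell^*-c$. Let $\theta$ consist of $\varphi:=\phi_{h_n}(\cdot-Y_1)$ and $k_0-1$ copies of $\phi_1$. The weight $v$ of $\varphi$ is the point of $[0,1]$ nearest to
$$\frac{\ip{\fn-\phi_1}{\varphi-\phi_1}}{\|\varphi-\phi_1\|^2}=\frac{\alpha_n\|\varphi\|^2+O(1)}{\|\varphi\|^2+O(1)},\qquad\alpha_n:=\frac1n\sum_{t=1}^ne^{-|Y_t-Y_1|^2/(4h_n^2)}.$$
Here $\alpha_n\ge1/n$, $\alpha_n\to0$ a.s.\ because $P$ has no atoms, and $\|\varphi\|^2$ grows exponentially. So $v=\alpha_n(1+o(1))$, and along the subsequence
$$\ell_n(\theta)\ge\frac1n\ln\big(v\varphi(Y_1)\big)+\frac1n\sum_{t=2}^n\ln\big((1-v)\phi_1(Y_t)\big)\ge dc+P\ln\phi_1-o(1).$$
Thus $\limsup_n\ell_n(\tn)>\ell^*$ a.s. But $|\ln q_\beta(y)-\ln f(y)|\le C|\beta-\beta^*|(1+|y|^2)$ for $\beta$ near $\beta^*$, so consistency would imply $\ell_n(\tn)\to\ell^*$.\ \rule{0.5em}{0.5em}

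\section{Local expansion of the criterion function}\label{sec:clt}
Throughout this section $k_n=k_0=k\ge2$.

\begin{lemma}\label{rank}
The matrices $\mathcal I$, $G:=\int DD^\top$, $A\mathcal I^{-1}A^\top$ and $P(\zeta\zeta^\top)$ are positive definite.
\end{lemma}
\begin{proof}
For $G$, this follows from Lemma \ref{indep}. For a vector $b$, we have $(b^\top\xi)f=\sum_jp_jg_j^*$. Here the polynomial $p_j$ is the change in the $j$-th weight plus $w_j^*$ times a directional score of $g_j^*$. If $b^\top\xi=0$, then all $p_j=0$ by Lemma \ref{indep}. The constant $1$ and the scores of a single Gaussian density are linearly independent, so $b=0$. Thus $\mathcal I$ is positive definite. The last $k-1$ columns of $A=\int D(\nabla_\beta q_{\beta^*})^\top$ form $G$. So $A$ has rank $k-1$, and $A\mathcal I^{-1}A^\top$ is positive definite.

Suppose that $c^\top\zeta=0$ with $c\ne0$, and write $c^\top D=\sum_i\alpha_ig_i^*$, where $\alpha\ne0$. Multiplying $c^\top\zeta=0$ by $f$ gives
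\begin{equation}\label{prod}
\sum_{i,j}\alpha_iw_j^*g_i^*g_j^*=\sum_lp_lg_l^*
\end{equation}
with polynomials $p_l$. Write $g_j^*=g_j^*(0)e^{Q_j}$, and choose $u$ such that the polynomials $t\mapsto Q_j(tu)$ are distinct and tend to $-\infty$. Order them by their values for large $t$. Let $Q_j$ be the smallest of all, and $Q_i$ the smallest among those with $\alpha_i\ne0$. Then $Q_i+Q_j$ is strictly smaller than the exponent of every other nonzero term in (\ref{prod}). Its coefficient is nonzero, which contradicts Lemma \ref{indep}.
\end{proof}

\paragraph{The proof of Theorem \ref{clt}.}
a) Let $D_\theta:=(g(\theta_j,\cdot)-g(\theta_k,\cdot))_{j<k}$. For $\theta$ near $\theta^*$, the projection of a density $p$ onto the affine hull of the components has the free weights
$$W_p(\theta)=\Big(\int D_\theta D_\theta^\top\Big)^{-1}\int\big(p-g(\theta_k,\cdot)\big)D_\theta.$$
On a small ball around $\theta^*$, the $\theta$-derivatives of $D_\theta(y)$ are bounded and continuous in $(\theta,y)$. So the derivatives of $W_p$ of order at most two are bounded there, uniformly in $p$. Weak convergence of the pilot gives $W_{\fn}(\theta^*)\to W_f(\theta^*)=(w_j^*)_{j<k}$ and $\nabla W_{\fn}(\theta^*)\to\nabla W_f(\theta^*)$. On a smaller ball and for large $n$, all $k$ affine weights are therefore positive, and they equal $v^n(\theta)$.

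Put $\beta_n(\theta):=(\theta,W_{\fn}(\theta))$. For every sequence $x_n\to0$,
\begin{equation}\label{lin}
\beta_n(\theta^*+x_n)-\beta^*=c_n+Tx_n+o(|x_n|),
\end{equation}
where $c_n:=(0,G^{-1}\Delta_n)$ and $Tx:=(x,\nabla W_f(\theta^*)x)$. Differentiating the identity $\int(q_{(\theta,W_f(\theta))}-f)D_\theta=0$ at $\theta^*$ gives $AT=0$. Also $Ac_n=\Delta_n$. Since $T$ is injective and $A$ has rank $k-1$, the vectors $c_n+Tx$ fill the affine space $\{b:Ab=\Delta_n\}$.

Let $L_n(b):=b^\top P_n\xi-\frac12b^\top\mathcal Ib$. The empirical Hessian of $\ln q_\beta$ at $\beta^*$ converges to $-\mathcal I$. Near $\beta^*$, the third derivatives of $\ln q_\beta(y)$ are bounded by a polynomial in $|y|$. By Taylor's formula and (\ref{lin}), almost surely, for every $x_n\to0$,
\begin{equation}\label{quad}
\ell_n(\theta^*+x_n)-P_n\ln f=L_n(c_n+Tx_n)+o(\kappa_n^2+|x_n|^2).
\end{equation}
The maximizer of $L_n$ subject to $Ab=\Delta_n$ is
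$$\tilde b_n=\mathcal I^{-1}P_n\xi+\Gamma(\Delta_n-A\mathcal I^{-1}P_n\xi).$$
Write $\tilde b_n=c_n+T\tilde x_n$. Then $\tilde x_n=O(\kappa_n)$, and $L_n(c_n+Tx)\le L_n(\tilde b_n)-a|x-\tilde x_n|^2$ for all $x$, with a constant $a>0$.

By Theorem \ref{thm}, $\hat x_n:=\tn-\theta^*\to0$. Apply (\ref{quad}) to $\hat x_n$ and $\tilde x_n$, and use (\ref{est}). This gives
$$a|\hat x_n-\tilde x_n|^2\le\epsilon_n+o\big(\kappa_n^2+|\hat x_n-\tilde x_n|^2\big).$$
As $\epsilon_n=o(\kappa_n^2)$, we get $\hat x_n-\tilde x_n=o(\kappa_n)$. By (\ref{lin}), $\hat\beta_n-\beta^*=\tilde b_n+o(\kappa_n)$.

b) Under (\ref{band}), case (ii) of Theorem \ref{thm} applies and the pilot converges weakly. All derivatives of $D$ are bounded, so
$$\Delta_n=P_n(D*\phi_{h_n})-PD=(P_n-P)D+\tfrac12h_n^2P_n(\nabla^2D)+O(h_n^4).$$
Substituting this in a) gives
$$\hat\beta_n-\beta^*=P_n(\mathcal I^{-1}\xi+\Gamma\zeta)+h_n^2b^*+o_P(n^{-1/2}+h_n^2).$$
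The functions $\xi$ and $\zeta$ are centred, and $P(\zeta\xi^\top)=A-A=0$. Both claims now follow from the central limit theorem.

c) Since $A\Gamma$ is the identity matrix, $\Gamma$ has rank $k-1$. By Lemma \ref{rank}, so does $\Gamma P(\zeta\zeta^\top)\Gamma^\top$.\ \rule{0.5em}{0.5em}

\end{document}
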